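\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conc}{conc}
\DeclareMathOperator{\hgt}{ht}
\title[Extremal polytopes for concentration bounds]
{Extremal polytopes for concentration bounds on the number of integer points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P=\{x\geq0: Ax=b\}$ be a polytope with $n$ variables and $m\geq2$ equations. Counting its integer points reduces to finding the probability that the maximum-entropy vector $X$ of Barvinok and Hartigan falls in $P$. Assume that every coordinate of $\E X$ is at least a fixed $\delta\in(0,1]$. For fixed $m$ and an integer matrix $A$ whose columns split into bases, Shapiro bounded this probability by $O(n^{-m/2})$. We ask how much can be gained from stronger hypotheses of linear independence.

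If $m$ is fixed and every $2m$ columns span $\R^m$, the largest possible probability has order exactly $n^{-\theta_m}$, for an explicit $\theta_m=\frac m2+\sqrt{2m}+\frac12+o(1)$. More generally, for fixed $m$ we find the largest possible order in terms of a lower bound on the coordinates of $\E X$ and of prescribed limits, between $3m$ and $n/2$, on the number of columns in a proper subspace of each dimension. When $m$ and $p=n/m$ both tend to infinity, requiring every $m+t-1$ columns to span ($1\leq t\leq m$) leaves the largest probability at $p^{-(1/2+o(1))m}$ if and only if $t\to\infty$.
\end{abstract}
\maketitle

\section{Introduction}
Consider a polytope $P\subset\R^n$ given by
$$x_1,\ldots,x_n\geq0,\qquad Ax=b,$$
where $A$ is an $m\times n$ matrix. Barvinok and Hartigan~\cite{BH} associate to $P$ a vector $X=(X_1,\ldots,X_n)$ of independent geometric random variables. Its mean $(z_1,\ldots,z_n)$ is the point of $P$ that maximizes the entropy
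$$H(X)=\sum_{j=1}^n \big((z_j+1)\ln(z_j+1)-z_j\ln z_j\big).$$
Every integer point of $P$ receives mass $e^{-H(X)}$, so
$$|P\cap\Z^n|=e^{H(X)}\,\Prob[X\in P].$$
The first factor is found by convex optimization. The difficulty lies in the second, which we call the {\sl frequency}.

Shapiro~\cite{Sh} gave upper bounds on the frequency that depend only on the $z_j$ and on which sets of columns of $A$ are linearly independent. His main theorem concerns integer matrices whose columns split into $p$ bases of $\R^m$. For fixed $m$, and $z_j$ bounded away from zero, it gives the bound $O(p^{-m/2})$. This order is attained when a single basis is repeated $p$ times. Such a matrix is very degenerate, however, and one may hope for much better bounds when few columns lie in any proper subspace.

This paper measures the possible improvement. For fixed $m$ we prove a stronger upper bound and construct polytopes that attain it. If every $2m$ columns span $\R^m$, the exponent $m/2$ can be raised by about $\sqrt{2m}$, and by no more. We also give bounds and examples that are uniform in $m$. They show that a gain proportional to $m$ requires the columns to be within a bounded amount of general position.

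\section{Summary of results}
\subsection{Definitions and notation}
The matrix $A$ is real, of rank $m\geq2$, with columns $a_1,\ldots,a_n$. The set $P$ is bounded and contains a point with positive coordinates. The vector $X$ and its means $z_j$ are as above, and $\delta\in(0,1]$ is a constant. For a discrete random vector $Y$, put $\conc(Y):=\max_y\Prob[Y=y]$. Thus
$$\Prob[X\in P]\leq\conc(AX).$$
Subspaces and hyperplanes are linear, while {\sl flats} are affine. Columns and points are counted with multiplicity. We write $\one$ for the all-ones vector and $[N]$ for $\{1,\ldots,N\}$.

For $1\leq i<m$, let $\kappa_i(A)$ be the largest number of columns in a subspace of dimension $i$. The columns are in {\sl general position} if every $m$ of them form a basis, in which case $\kappa_i(A)=i$. Given $z>0$ and positive integers $K_1,\ldots,K_{m-1}$, define
$$\Phi_r:=(z^2n)^{-r/2}\min_{1\leq i<m}\Big(\frac{K_i}{n}\Big)^{(r-1)/(r-i)}\qquad(r=m,m+1,\ldots).$$

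\subsection{Results}
The first two theorems concern a fixed number of equations.

\begin{Thm}
Suppose that $\kappa_i(A)\leq K_i\leq n/2$ for $1\leq i<m$, and that $z_j\geq z\geq\delta$ for all $j$. Then, with $C=C(m,\delta)$,
$$\conc(AX)\leq C\max_{m\leq r\leq3m}\Phi_r.$$
\end{Thm}

\begin{Thm}
Fix $r\geq m\geq2$ and $\delta$. There are $c>0$ and $n_0$ such that the following holds. Let $n\geq n_0$, $z\geq\delta$ and $K_1,\ldots,K_{m-1}\leq n/2$. Assume either that
\begin{enumerate}
\item[(a)] $K_i\geq r$ for all $i$, or that
\item[(b)] $r=m$ and $K_i=i$ for all $i$.
\end{enumerate}
Then there are integral $A$ and $b$ with $\kappa_i(A)\leq K_i$ for all $i$, with $z\leq z_j\leq3z$ for all $j$, and with
$$\Prob[X\in P]\geq c\,\Phi_r.$$
\end{Thm}

In particular, Theorem 1 is optimal up to its constant whenever all $K_i\geq3m$. To state the case of bounded $K_i$, let $\tau_m$ be the least positive integer $\tau$ with $\tau(\tau+1)\geq2(m-2)$, and set
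$$\theta_m:=\frac{m+1}{2}+\frac{\tau_m}{2}+\frac{m-2}{\tau_m}=\frac m2+\sqrt{2m}+\frac12+O(m^{-1/2}).$$

\begin{Cor}
Fix $m$, $\delta$ and an integer $K\geq m+\tau_m-1$ (for instance, $K=2m-1$). Among polytopes with $\kappa_{m-1}(A)\leq K$ and $\min_jz_j\geq\delta$, the supremum of $\Prob[X\in P]$ is $\Theta(n^{-\theta_m})$ as $n\to\infty$.
\end{Cor}

\begin{Cor}
Fix $m$ and $\delta$, and let $z\geq\delta$. If $m\geq4$, assume also that $z\geq n^{(m-3)/2}$. Among polytopes with columns in general position and $\min_jz_j\geq z$, the supremum of $\Prob[X\in P]$ is $\Theta(z^{-m}n^{1-3m/2})$ as $n\to\infty$.
\end{Cor}

In the remaining results, $m\geq2$, $p\geq4$ and $1\leq t\leq m$ are arbitrary integers, and $n=pm$. General position is the case $t=1$.

\begin{Thm}
Suppose that every $m+t-1$ columns span $\R^m$ and that $\min_jz_j\geq\delta$. Then, with $C=C(\delta)$,
$$\conc(AX)\leq C^m\,p^{-m/2-\lfloor m/(2t)\rfloor}.$$
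\end{Thm}

\begin{Thm}
There are integral $A$ and $b$ such that every $m+t-1$ columns span $\R^m$, all $z_j$ equal $1$, and
$$\Prob[X\in P]\geq(\ln p)^{-Cm}\,p^{-m/2-Cm/\sqrt t},$$
where $C$ is an absolute constant.
\end{Thm}

Taking logarithms in these two theorems gives:

\begin{Cor}
Fix $\delta$ and let $m,p\to\infty$ at any relative rates. The supremum of $\Prob[X\in P]$ under the hypotheses of Theorem 3 is $p^{-(1/2+o(1))m}$ if and only if $t\to\infty$.
\end{Cor}

\subsection{Plan of paper}
Section 3 compares the results with earlier work and gives examples. Theorem 1 is proved in section 4, and Theorem 2, with Corollaries 1 and 2, in section 5. Sections 6 and 7 contain the proofs of Theorems 3 and 4.

\section{Discussion and examples}
Bounding $\conc(AX)$ is a problem of Littlewood--Offord type. For sums with random signs, Hal\'asz~\cite{Ha} proved the bound $O(n^{-m/2})$ for vectors that span $\R^m$ robustly. He also showed that the exponent increases when the vectors, or their short signed sums, are well separated. For distinct vectors it becomes $m/2+1$. This agrees with $\theta_2=2$ and is smaller than $\theta_m$ for every $m\geq3$. Ferber, Jain and Zhao~\cite{FJZ} obtained a sharp bound for an even number of disjoint bases, valid in every dimension. As in~\cite{Sh}, the extremal case is a repeated basis. We know of no earlier determination of the exponent in Corollary 1 for $m\geq3$, even for random signs.

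Lower bounds on the frequency have been studied mainly for contingency tables and related systems; see~\cite{BLP}, and~\cite{LM} for approximate counting with totally unimodular matrices. Such a matrix has a bounded number of distinct columns when $m$ is fixed, so it lies at the opposite extreme from ours. For volumes, Barvinok and Rudelson~\cite{BR} showed that the analogue of the frequency is determined within a factor $C^m$ by a covariance matrix. The effects studied here are arithmetic.

The parameter $r$ has the following meaning. A system of $m$ equations with large coefficients can encode $r>m$ equations with small coefficients. Each additional equation costs a factor $(z^2n)^{-1/2}$. On the other hand, in higher dimension the columns can avoid subspaces while staying in a grid with fewer points. Balancing these effects gives $r-m\approx\sqrt{2m}$ in Corollary 1.

Theorem 1 rests on two published results: the inverse Littlewood--Offord theorem of Nguyen and Vu~\cite{NV}, and the theorem of Balko, Cibulka and Valtr~\cite{BCV} on covering lattice points by subspaces, which extends~\cite{BHPT}. The idea of deriving forward bounds from the inverse theorem is in~\cite{NV}. Grebennikov and Kwan~\cite{GK} combine it with lattice point counting for a different problem. The point sets behind Theorem 2 are {\sl evasive sets}, studied in~\cite{BK,ST,GGK}. Our Lemma 5 adapts the deletion argument of Ghosal, Goenka and Keevash~\cite{GGK} to all dimensions at once and to unbounded $K_i$. Theorem 3 uses Hal\'asz's level sets. For fixed $m$ its exponent is what his method gives, and the point of the theorem is the constant $C^m$.

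One case remains open. For general position with fixed $m\geq4$ and bounded $z$, our results place the optimal exponent between $\max\{\theta_m,\frac m2+\lfloor\frac m2\rfloor\}$ and $\frac{3m}2-1$, but do not determine it.

\subsection{Examples}
Some values in Corollary 1 are as follows.
$$\begin{array}{l|ccccccc}
m&2&3&4&5&6&8&52\\ \hline
\text{exponent in \cite{Sh}}&1&3/2&2&5/2&3&4&26\\
\theta_m&2&7/2&9/2&11/2&19/3&8&73/2\\
m+\tau_m-1&2&3&5&6&8&10&61
\end{array}$$
Take $m=52$. If no hyperplane contains more than $51$ columns, the frequency is $O(n^{-52})$ by Theorem 3. If $61$ columns are allowed, the largest frequency has order $n^{-36.5}$, and allowing any larger constant does not change this order.

Next take $m=4$, $z=1$ and $K_1=K_2=K_3=K$, where $5\leq K\leq n/2$. By Theorems 1 and 2, the largest frequency has order
$$\max\{K^2n^{-9/2},\ K^3n^{-5}\}.$$
The extremal polytopes encode five equations when $K<\sqrt n$ and four when $K>\sqrt n$. Shapiro's order $n^{-2}$ is reached only when $K$ is proportional to $n$.

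\section{Proof of Theorem 1}
\subsection{Supporting results and proof of Theorem 1}
Let $G$ be the torus of homomorphisms $\xi$ from the group generated by the columns to $\R/2\pi\Z$, with Haar probability measure. The inequality in our first lemma is essentially~\cite[Lemma 3]{Sh}. The equality interprets Shapiro's integral in terms of random signs.

\begin{Lem}
Suppose that all $z_j\geq z>0$, and put $\alpha:=2z(1+z)$. Let $M_1,\ldots,M_n$ be independent, with
$$\Prob[M_j=k]=(1+\alpha)^{-1/2}\binom{2k}{k}\Big(\frac{\alpha}{4(1+\alpha)}\Big)^k\qquad(k\geq0),$$
and let $\varepsilon_{jl}$ be uniform signs, independent of each other and of the $M_j$. Then
$$\conc(AX)\leq\int_G\prod_{j=1}^n\big(1+\alpha(1-\cos\xi(a_j))\big)^{-1/2}d\xi
=\Prob\Big[\sum_{j=1}^n\sum_{l=1}^{M_j}\varepsilon_{jl}a_j=0\Big].$$
\end{Lem}

\begin{Lem}[{Nguyen--Vu \cite[Theorems 2.1 and 2.4]{NV}}]
Fix $D>0$ and $0<\gamma<1$. Let $v_1,\ldots,v_\nu$ lie in a torsion-free abelian group, and suppose that $\rho:=\conc(\sum_j\varepsilon_jv_j)\geq\nu^{-D}$, where the $\varepsilon_j$ are independent uniform signs. Then all but at most $\gamma\nu$ of the $v_j$ lie in a progression
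$$\{x_1g_1+\cdots+x_rg_r:\ x_l\in\Z,\ |x_l|\leq N_l\},$$
where $r=O(1)$ and the $N_l$ are positive integers with $N_1\cdots N_r=O(\rho^{-1}\nu^{-r/2})$. The constants depend only on $D$ and $\gamma$.
\end{Lem}

\begin{Lem}[Balko--Cibulka--Valtr]
Let $1\leq i<r$ and $N_1,\ldots,N_r\geq1$. The integer points of $\prod_l[-N_l,N_l]$ can be covered by $O_r\big((N_1\cdots N_r)^{(r-i)/(r-1)}\big)$ subspaces of dimension $i$.
\end{Lem}

This is Theorem 3 in the arXiv version of~\cite{BCV}, applied to a box, whose successive minima are the numbers $1/N_l$.

\begin{Lem}
Let $v_1,\ldots,v_\nu\in\R^m$ and $0<\eta\leq1$. Suppose that every hyperplane misses at least $\eta\nu$ of these vectors, and that every subspace of dimension $i$ contains at most $\beta_i\nu$ of them $(1\leq i<m)$. Then
$$\conc\Big(\sum_j\varepsilon_jv_j\Big)\leq C(m,\eta)\max_{m\leq r\leq3m}\nu^{-r/2}\min_{1\leq i<m}\beta_i^{(r-1)/(r-i)}.$$
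\end{Lem}

{\sl Proof of Theorem 1.}\quad
Constants may depend on $m$ and $\delta$. We have $\Phi_m\geq z^{-m}n^{-3m/2}$. Conditioning on the $X_j$ outside one basis gives $\conc(AX)\leq(1+z)^{-m}$, as in~\cite[Theorem 1]{Sh}. We may therefore assume that $n$ is large.

Use the notation of Lemma 1. Choose $\eta=\eta(\delta)\in(0,1/4)$ so that, for large $n$,
$$n^m\sum_{k\leq\eta n}\binom nk\leq(1+\delta)^{n/16}.$$
Put $J_\ell:=\{j:M_j\geq\ell\}$. Let $L$ be the largest integer $\ell\geq0$ such that every hyperplane misses at least $\eta n$ of the columns indexed by $J_\ell$.

Suppose that $L<\ell$. Then some hyperplane misses fewer than $\eta n$ columns of $J_\ell$, and we may take it to be spanned by columns. It misses at least $n/2$ columns in all. A union bound over the hyperplane and over the missed columns of $J_\ell$ gives
\begin{equation}\label{eq:L}
\Prob[L<\ell]\leq(1+\delta)^{n/16}\,\Prob[M_1<\ell]^{n/4}.
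\end{equation}
Since $\alpha\geq\max\{\delta,z^2\}$, the case $\ell=1$ yields
$$\Prob[L=0]\leq(1+\alpha)^{-n/16}=O(\Phi_m).$$
From $\binom{2k}k4^{-k}\leq(k+1)^{-1/2}$ we get $\Prob[M_1<\ell]\leq2\sqrt{\ell/\alpha}$. So \eqref{eq:L} gives $\Prob[L<\ell]\leq(8\ell/\alpha)^{n/8}$. For $u\geq16$ and $n\geq16m$ it follows that
$$\Prob[1\leq L\leq\alpha/u]\leq(16/u)^{2m}.$$
Integrating this tail bound, we obtain
\begin{equation}\label{eq:neg}
\E[L^{-r/2};\,L\geq1]=O(\alpha^{-r/2})=O(z^{-r})\qquad(m\leq r\leq3m).
\end{equation}

Now fix values of the $M_j$ with $L\geq1$. Condition on all signs except the $\varepsilon_{jl}$ with $j\in J_L$ and $l\leq L$. The number $\nu$ of remaining signs lies between $\eta Ln$ and $Ln$, and their vectors satisfy Lemma 4 with $\beta_i=K_i/(\eta n)$. Hence the conditional probability that the sum in Lemma 1 vanishes is
$$O\Big(\sum_{r=m}^{3m}L^{-r/2}z^r\,\Phi_r\Big).$$
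Taking expectations and using \eqref{eq:neg} proves the theorem. $\blacksquare$

\subsection{Proofs of preceding lemmas}~

{\sl Proof of Lemma 1.}\quad
The characteristic function of $X_j$ at $s$ has modulus
$$\big(1+2z_j(1+z_j)(1-\cos s)\big)^{-1/2},$$
which is nonincreasing in $z_j$. Fourier inversion gives the inequality. By the binomial series, $\E\,x^{M_j}=(1+\alpha(1-x))^{-1/2}$ for $|x|\leq1$. Taking $x=\cos\xi(a_j)$ shows that the integrand is the characteristic function of the signed sum. This gives the equality. $\square$

{\sl Proof of Lemma 4.}\quad
Call the left side $\rho$. Each $\beta_i$ is at least $1/\nu$, so the term $r=m$ is at least $\nu^{-3m/2}$. We may thus assume that $\rho\geq\nu^{-3m/2}$ and apply Lemma 2 in $\R^m$ with $\gamma=\eta/2$. Writing $V:=N_1\cdots N_r$, we have
$$\rho=O(\nu^{-r/2}V^{-1}).$$
If $r>3m$, then $\rho=O(\nu^{-3m/2})$ and we are done. The progression lies in no hyperplane, so $r\geq m$.

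Fix $i<m$. The map $x\mapsto\sum_lx_lg_l$ sends each subspace supplied by Lemma 3 into a subspace of $\R^m$ of dimension $i$. These subspaces cover at least $\nu/2$ of the vectors. Therefore $\beta_iV^{(r-i)/(r-1)}$ is bounded below by a positive constant, that is, $V^{-1}=O(\beta_i^{(r-1)/(r-i)})$. This holds for each $i$. $\square$

\section{Proofs of Theorem 2 and Corollaries 1 and 2}
In this section, constants depend only on $m$, $r$ and $\delta$, and $n$ is large.

\subsection{Supporting results and proof of Theorem 2}
Call a sequence of points in $\R^{r-1}$ {\sl evasive} if, for $1\leq i<m$, each flat of dimension $i-1$ contains at most $K_i$ of its terms.

\begin{Lem}
Suppose that $r\leq K_i\leq n/2$ for all $i$. If $C_0$ is a sufficiently large constant and
$$N:=\Big\lceil C_0\max_{1\leq i<m}(n/K_i)^{1/(r-i)}\Big\rceil,$$
then $[N]^{r-1}$ contains an evasive sequence of $2n$ points.
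\end{Lem}

\begin{Lem}
Let $V\subseteq\Q^n$ be a subspace containing $\one$, and write $V|_S$ for its projection to the coordinates in $S$. There is an integer $m\times n$ matrix, with first row $\one$ and all rows in $V$, in which every set $S$ of columns has rank $\min\{m,\dim V|_S\}$.
\end{Lem}

The next lemma turns a point set into a polytope. We are not free to choose the distribution of $X$, which is determined by $A$ and $b$. The work lies in controlling every one of its means.

\begin{Lem}
Let $N\leq n^2$, $z\geq\delta$ and all $K_i\leq n/2$. If $[N]^{r-1}$ contains an evasive sequence of $2n$ points, then there are integral $A,b$ with $\kappa_i(A)\leq K_i$ for all $i$, with $z\leq z_j\leq3z$ for all $j$, and with
$$\Prob[X\in P]\geq c\,(z^2n)^{-r/2}N^{-(r-1)}.$$
\end{Lem}

{\sl Proof of Theorem 2.}\quad
In case (a), combine Lemmas 5 and 7. In case (b), take a prime $N$ between $2n$ and $4n$, and use the modular moment curve (see~\cite{BK}): the points $(j,j^2,\ldots,j^{m-1})$ for $1\leq j\leq2n$, reduced modulo $N$ into $[N]^{m-1}$. Any $m$ of them are affinely independent, because the Vandermonde determinant is nonzero modulo $N$. So the sequence is evasive with $K_i=i$. Lemma 7 gives a frequency of at least $c(z^2n)^{-m/2}(4n)^{-(m-1)}$, which has the order of $\Phi_m$. $\blacksquare$

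{\sl Proofs of Corollaries 1 and 2.}\quad
Put $\tau:=r-m+1$. When the $K_i$ are bounded,
$$\Phi_r\asymp(z^2n)^{-(m+\tau-1)/2}\,n^{-1-(m-2)/\tau}.$$
For $z=\delta$ this has order $n^{-f(\tau)}$, where $f(\tau)=\frac{m+1}2+\frac\tau2+\frac{m-2}\tau$. We have $f(\tau+1)\geq f(\tau)$ exactly when $\tau(\tau+1)\geq2(m-2)$, so $f$ is minimized at $\tau_m\leq m$. Theorem 1 and Theorem 2(a), with $K_i=K$ and $r=m+\tau_m-1$, give Corollary 1.

For $K_i=i$ and $\tau\geq2$, the same formula gives
$$\Phi_r/\Phi_m=O\big((n^{m-3}/z^2)^{(\tau-1)/2}\big).$$
This is $O(1)$ under the hypotheses of Corollary 2, which therefore follows from Theorem 1 and Theorem 2(b). $\blacksquare$

\subsection{Proofs of preceding lemmas}~

{\sl Proof of Lemma 5.}\quad
Choose $4n$ independent uniform points $v_j\in[N]^{r-1}$. Call $j$ {\sl bad} if, for some $i<m$, the point $v_j$ lies in a flat of dimension $i-1$ together with $K_i$ other terms. The terms that are not bad form an evasive sequence. It therefore suffices to show that each index is bad with probability at most $1/2$.

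Condition on $v_j$. The flat may be taken to be spanned by grid points. It is then $v_j+W$, where $W$ has dimension $k=i-1$ and is spanned by integer vectors in $[-N,N]^{r-1}$. Let $\hgt(W)\geq1$ be the determinant of the lattice $W\cap\Z^{r-1}$, with $\hgt(\{0\})=1$. We use two classical facts.

First, a convex body in $\R^k$ whose integer points span $\R^k$ affinely contains at most $k!\,{\rm vol}+k\leq(k+1)!\,{\rm vol}$ integer points (Blichfeldt~\cite{Bl}). Applied to $W\cap[-N,N]^{r-1}$ and its lattice, this shows that $v_j+W$ contains $O(N^{i-1}/\hgt(W))$ grid points.

Second, for $0<k<r-1$, the number of rational $k$-dimensional subspaces of $\R^{r-1}$ with $\hgt(W)\leq T$ is $O(T^{r-1})$ (Schmidt~\cite{Sc}). Hence $\sum_W\hgt(W)^{-r}=O(1)$.

For a given $W$, the probability that $K_i$ other terms lie in $v_j+W$ is at most
$$\binom{4n}{K_i}\Big(\frac{C_1N^{i-r}}{\hgt(W)}\Big)^{K_i}
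\leq\Big(\frac{4eC_1}{C_0\hgt(W)}\Big)^{K_i}
\leq\frac{4eC_1}{C_0}\,\hgt(W)^{-r}.$$
Here $C_1$ does not depend on $C_0$, and we used $N^{r-i}\geq C_0n/K_i$, $C_0\geq4eC_1$ and $K_i\geq r$. Sum over $i$ and $W$, and take $C_0$ large. $\square$

{\sl Proof of Lemma 6.}\quad
For nonempty $S$, the restriction of $\one$ to $S$ is nonzero and so extends to a basis of $V|_S$. The choices of the other $m-1$ rows that give the required rank on $S$ therefore form a nonempty Zariski-open subset of $V^{m-1}$. Finitely many such sets have a common rational point, and we clear denominators. $\square$

{\sl Proof of Lemma 7.}\quad
Form the $2n$ columns $(1,v_j)\in\Z^r$ from the given points.

{\sl Step 1: choosing $n$ columns.} We remove outliers, in the manner of Dunagan and Vempala~\cite{DV}. Given a collection of columns, map their span isomorphically to a Euclidean space so that their images $u_j$ satisfy $\sum_j u_ju_j^T=I$. As long as some $|u_j|^2>n^{-1/2}$, delete that column and recompute the $u_j$.

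Each deletion either lowers the rank or multiplies the product of the nonzero eigenvalues of the Gram matrix of the columns by $1-|u_j|^2$. That product is a positive integer of size $n^{O(1)}$. The process thus stops after $O(\sqrt n\ln n)$ deletions, leaving at least $n$ columns.

For a uniformly random set $S$ of $n$ surviving columns, $\sum_{j\in S}u_ju_j^T$ has mean $\succeq I/2$. The variances of its entries sum to at most $\sum_j|u_j|^4\leq rn^{-1/2}$. Hence $\sum_{j\in S}u_ju_j^T\succeq I/4$ for some $S$. Let $B$ be the $r\times n$ matrix of the columns $(1,v_j)$, $j\in S$. A vector $y$ in its row space has the form $y_j=\langle u_j,h\rangle$, with $|y_j|\leq n^{-1/4}|h|$ and $|y|\geq|h|/2$. Therefore
\begin{equation}\label{eq:flat}
\max_j|y_j|\leq2n^{-1/4}|y|.
\end{equation}

{\sl Step 2: choosing $A$ and $b$.} Put $\zeta:=2z$ and $w:=\zeta(1+\zeta)=O(z^2)$. Let $Y$ have $n$ independent geometric coordinates of mean $\zeta$, and hence of variance $w$. Let $\Pi$ be the orthogonal projection onto the row space of $B$. By Markov's inequality, $|\Pi(Y-\zeta\one)|\leq\sqrt{2rw}$ with probability at least $1/2$.

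The first row of $B$ has length $\sqrt n$ and the others have length at most $N\sqrt n$. So on this event $BY$ takes $O((wn)^{r/2}N^{r-1})$ values. There is thus $x\in\Z_{\geq0}^n$ with
\begin{equation}\label{eq:popular}
|\Pi(x-\zeta\one)|\leq\sqrt{2rw},\qquad\Prob[BY=Bx]\geq c(z^2n)^{-r/2}N^{-(r-1)}.
\end{equation}
Obtain $A$ from the rational row space of $B$ by Lemma 6, and put $b:=Ax$. Columns of rank $i<m$ in $A$ also have rank $i$ in $B$, so their points lie in a flat of dimension $i-1$. Hence $\kappa_i(A)\leq K_i$, and $A$ has rank $m$ because $K_{m-1}<n$. The row $\one$ makes $P$ bounded.

{\sl Step 3: locating the maximum-entropy vector.} Let $\mu(s):=1/(e^s-1)$, and define $\lambda$ by $\mu(\lambda)=\zeta$. Put $R:=9\sqrt{2r}$. On the ball $|y|\leq R/\sqrt w$ in the row space of $A$, consider
$$F(y):=\langle\lambda\one+y,x\rangle-\sum_j\ln(1-e^{-\lambda-y_j}).$$
By \eqref{eq:flat}, every $|y_j|$ is at most $\zeta/(8w)$ once $n$ is large. This is uniform in $z$, since $\zeta/\sqrt w$ is bounded below in terms of $\delta$. We have $|\mu'|=\mu(1+\mu)\leq4w$ as long as $\mu\leq2\zeta$. It follows that throughout the ball $\lambda+y_j>0$ and
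$$z\leq\mu(\lambda+y_j)\leq3z.$$
As a function of $n$ variables, $F$ has gradient $(x_j-\mu(\lambda+y_j))_j$. Its Hessian is diagonal, with entries $\mu(1+\mu)\geq w/4$. On the boundary of the ball, \eqref{eq:popular} therefore gives
$$F(y)-F(0)\geq-R\sqrt{2r}+R^2/8>0.$$
So $F$ attains its minimum over the ball at an interior point $y^*$.

Put $z_j^*:=\mu(\lambda+y_j^*)$. Stationarity says that $A(x-z^*)=0$, so $z^*\in P$. The gradient of the entropy at $z^*$ is $(\ln(1+1/z_j^*))_j=\lambda\one+y^*$, which lies in the row space of $A$. By concavity, $z^*$ maximizes the entropy on $P$. Thus $z_j=z_j^*\in[z,3z]$.

Finally, each integer point of $P$ has mass $e^{-F(y^*)}$ under $X$ and mass $e^{-F(0)}$ under $Y$. Hence
$$\Prob[X\in P]\geq\Prob[Y\in P]\geq\Prob[BY=Bx],$$
and \eqref{eq:popular} completes the proof. $\square$

\section{Proof of Theorem 3}
Here constants depend only on $\delta$. Put $h:=\lfloor m/(2t)\rfloor$, and take a maximal family of disjoint dependent sets of at most $2h$ columns each. It has fewer than $t$ members. Indeed, the union of $t$ members would have at most $m$ columns and $t$ independent relations, and would extend to $m+t-1$ columns of rank less than $m$.

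Discard the columns of this family, of which there are at most $m$. Any $2h$ of the others are independent, and any $2m$ contain a basis. We can thus choose among them $k:=\lfloor(p-1)/2\rfloor\geq p/4$ disjoint bases. Let $J$ index their union, and put $\nu:=km$. With $G$ as in section 4, define
$$\psi(\xi):=\sum_{j\in J}\|\xi(a_j)\|^2,\qquad T(u):=\{\xi\in G:\psi(\xi)\leq u\},$$
where $\|\cdot\|$ is the distance to $2\pi\Z$. Write $|T|$ for Haar measure.

\begin{Lem}
We have $|T(\nu)|\leq(4/k)^h$. For every positive integer $L$,
$$|T(\nu/L^2)|\leq2(13/L)^m\,|T(\nu)|.$$
\end{Lem}

{\sl Proof of Theorem 3.}\quad
For $0<u\leq\nu$, take $L=\lfloor\sqrt{\nu/u}\rfloor$ in Lemma 8. This gives
$$|T(u)|\leq2\cdot26^m(u/\nu)^{m/2}(4/k)^h.$$
The integrand of Lemma 1, with $z=\delta$, is at most $e^{-c\psi}$ for some $c>0$. Therefore
\begin{align*}
\conc(AX)&\leq\int_0^\infty ce^{-cu}|T(u)|\,du\\
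&\leq2\cdot26^m(c\nu)^{-m/2}\,\Gamma(m/2+1)\,(4/k)^h+e^{-ckm}.
\end{align*}
Now $\Gamma(m/2+1)\leq m^{m/2}$, $e^{-ckm}\leq(ck)^{-m}$ and $h\leq m/2$. So both terms are at most $C^mk^{-m/2-h}$, and $k\geq p/4$ finishes the proof. $\blacksquare$

{\sl Proof of Lemma 8.}\quad
The first claim is trivial if $h=0$. Otherwise let $Z:=\sum_{j\in J}\cos\xi(a_j)$. Any $2h$ of the $\xi(a_j)$ are independent and uniform. In the expansion of $\E Z^{2h}$, only terms in which every index occurs an even number of times survive, so $\E Z^{2h}\leq(2h\nu)^h$. On $T(\nu)$ we have $Z\geq\nu-\psi/2\geq\nu/2$. Thus $|T(\nu)|\leq(8h/\nu)^h\leq(4/k)^h$.

For the second claim, let $T:=T(\nu/L^2)$. One of the $k$ bases contributes at most $m/L^2$ to the average of $\psi$ over $T$. Evaluation on this basis is a surjective homomorphism $f:G\to(\R/2\pi\Z)^m$. It maps at least half of $T$ into the image of the ball of radius $\sqrt{2m}/L$ about $0$.

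Tile $\R^m$ by cubes of side $1/L$. Those meeting this ball lie in the ball of radius $3\sqrt m/L$, whose volume is at most $(3\sqrt{2\pi e}/L)^m\leq(13/L)^m$. Hence there is a cube $Q$ for which $T':=T\cap f^{-1}(Q)$ satisfies $|T'|\geq\frac12\,13^{-m}|T|$.

Suppose that $\xi_0\in T'$ lies over $x\in Q$. Since $\sqrt\psi$ is subadditive, translation by $(L-1)\xi_0$ carries the fiber of $T'$ over $x$ into the fiber of $T(\nu)$ over $Lx$. It preserves the Haar measure on cosets of $\ker f$. The cube $LQ$ has side $1$, so it embeds in the torus. Integrating the measures of the fibers over $LQ$ gives $|T(\nu)|\geq L^m|T'|$. $\square$

\section{Proof of Theorem 4}
In this section all constants are absolute. Put $\Lambda:=\ln p$, so that $\ln\Lambda>0.3$. We may assume that $t\leq\Lambda^2$. For larger $t$, use the example for $t'=\lfloor\Lambda^2\rfloor$, and observe that $p^{m/\sqrt{t'}}=e^{O(m)}=\Lambda^{O(m)}$.

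Let $n':=n-2m\geq n/2$. Let $Y$ be uniform on the vectors of $\Z_{\geq0}^{n'}$ with coordinate sum $n'$.

\begin{Lem}
There is an integer matrix $B$ with $n'$ columns such that:
\begin{enumerate}
\item[(i)] for each set $S$ of at most $m+t-1$ indices, the vectors of $\ker B$ supported on $S$ form a space of dimension less than $t$;
\item[(ii)] the entropy of $BY$ satisfies $H(BY)\leq\frac12m\Lambda+O(m\Lambda/\sqrt t+m\ln\Lambda)$.
\end{enumerate}
\end{Lem}

{\sl Proof of Theorem 4.}\quad
Choose a value $x$ of $Y$ with $\Prob[BY=Bx]\geq e^{-H(BY)}$. We use the remaining $2m$ coordinates to move the maximum-entropy point to $\one$. Let
$$y:=(x-\one,\ \underbrace{1,\ldots,1}_m,\ \underbrace{-1,\ldots,-1}_m),$$
and define
$$U:=\{(u,0):\ u\in\Q^{n'},\ Bu=0,\ \langle u,\one\rangle=0\}+\Q y\ \subseteq\ \Q^n.$$
Then $\one\in U^\perp$. Obtain $A$ from $V=U^\perp$ by Lemma 6, and put $b:=A\one$.

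Let $S$ be a set of $m+t-1<2m$ indices. It misses one of the last $2m$ coordinates, so a vector of $U$ supported on $S$ has no component along $y$. By (i), such vectors form a space of dimension at most $t-1$. Therefore $\dim V|_S\geq m$, and the columns in $S$ span $\R^m$.

The polytope $P$ contains $\one$, and its points have coordinate sum $n$. By concavity of the entropy, all $z_j=1$. With probability
$$\binom{2n'-1}{n'}4^{-n'}\geq\frac1{4\sqrt n},$$
the first $n'$ coordinates of $X$ sum to $n'$, and they are then distributed as $Y$. Independently, the last $2m$ coordinates equal $(2,\ldots,2,0,\ldots,0)$ with probability $16^{-m}$. If both events occur and $B$ maps the first $n'$ coordinates to $Bx$, then $X-\one\in U$, so $AX=b$. Hence
$$\Prob[X\in P]\geq\frac{16^{-m}}{4\sqrt n}\,e^{-H(BY)}.$$
Since $\ln n\leq m\Lambda/\sqrt t+m$, the theorem follows from (ii). $\blacksquare$

{\sl Proof of Lemma 9.}\quad
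The covariance matrix of $Y$ is $\frac{2n'}{n'+1}(I-\one\one^T/n')\preceq2I$. An integer random variable of variance $\sigma^2$ has entropy at most $\frac12\ln(2\pi e(\sigma^2+\frac1{12}))$, as one sees by adding an independent uniform variable and comparing with a Gaussian. So if an integer matrix $B'$ has $k$ rows, of mean squared length $\ell$, subadditivity and concavity give
\begin{equation}\label{eq:ent}
H(B'Y)\leq\tfrac k2\ln\big(35(1+\ell)\big).
\end{equation}
We build $B$ by stacking two sparse matrices, $B_1$ and $B_2$.

{\sl Step 1: excluding short relations.} This is the usual construction of a unique-neighbor expander, as used for expander codes~\cite{SS}. Let $g:=\lfloor m/\Lambda^2\rfloor$. If $g=0$, let $B_1$ have no rows. Otherwise put $d:=\lceil\ln(9n/g)\rceil=O(\Lambda)$. Let $B_1$ consist of $d$ blocks of $30g$ rows. In each block, each column has a single $1$, placed uniformly and independently.

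Consider $s\leq g$ columns. If no row meets them exactly once, then in each block at least $s/2$ of them fall in a row already occupied by an earlier one. This has probability at most $(4s/(30g))^{ds/2}$. Since $4/30<e^{-2}$ and $d\geq2$,
$$\sum_{s=1}^g\Big(\frac{en}s\Big)^s\Big(\frac{4s}{30g}\Big)^{ds/2}
\leq\sum_{s\geq1}\Big(\frac{en}g\,e^{-d}\Big)^s\leq\sum_{s\geq1}(e/9)^s<1.$$
We can thus fix $B_1$ so that every nonzero vector of $\ker B_1$ has at least $g+1>m/\Lambda^2$ nonzero coordinates. This also holds when $g=0$. By \eqref{eq:ent}, $H(B_1Y)=O(g\Lambda^2)=O(m)$.

{\sl Step 2: excluding spaces of relations.} Put
$$k:=\lceil m/\sqrt t\rceil,\qquad N:=\lceil p^{6/\sqrt t}\rceil,\qquad D:=t\lceil p\Lambda^2\ln(tN^t)\rceil=O(p\Lambda^6).$$
Let $B_2$ have $m+k$ independent rows of the form $\sum_{l=1}^Dc_le_{j_l}$. Here the $e_j$ are the coordinate vectors, and the positions $j_l\in[n']$ and coefficients $c_l\in[N]$ are independent and uniform.

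We claim that one such row annihilates a given $t$-dimensional space $W\subseteq\ker B_1$ with probability at most $2N^{-t}$. Reveal its positions in $t$ equal batches. If some nonzero vector of $W$ vanishes at all positions revealed so far, the next batch misses its support with probability at most
$$\exp\big(-D/(tp\Lambda^2)\big)\leq1/(tN^t).$$
So, except with probability $N^{-t}$, the positions include $t$ whose coordinate functionals are independent on $W$. Given the other coefficients, at most one choice of these $t$ coefficients annihilates $W$. This proves the claim.

Fix a set $S$ of $m+t-1$ indices. Start with the vectors of $\ker B_1$ supported on $S$, and impose the rows of $B_2$ one at a time. If (i) fails for $S$, the dimension stays at least $t$ and drops at most $m-1$ times. At least $k$ rows must then annihilate the current space. As $k\leq m$ and $N^{tk}\geq p^{6m}$, the probability that (i) fails for some $S$ is at most
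$$(ep)^{2m}\binom{m+k}{k}(2N^{-t})^k\leq(8e^2p^{-4})^m<\tfrac12.$$

Each row has expected squared length at most $N^2(D+D^2/n')=O(N^2p\Lambda^{12})$. By Markov's inequality we can choose $B_2$ so that (i) holds and the mean squared length of its rows is $O(N^2p\Lambda^{12})$. Then \eqref{eq:ent} gives
$$H(B_2Y)\leq\frac{m+k}2\Big(\Lambda+\frac{12\Lambda}{\sqrt t}+O(\ln\Lambda)\Big).$$
Since $k\leq2m/\sqrt t$ and $H(BY)\leq H(B_1Y)+H(B_2Y)$, we obtain (ii). $\square$

\end{document}
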